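# Almost Sure Rates of Convergence of Asynchronized Iterations with Many Processors

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Elsner and Neumann showed that, for a nonnegative iteration matrix, shorter time lags cannot slow down an asynchronized iteration if the updates arrive in the order in which they were begun. Random task durations destroy this order. We determine the almost sure rate of convergence per unit time as the number $k$ of processors tends to infinity. The iteration matrix $B\ge0$ is fixed, convergent, irreducible, and not a weighted cycle. Each task updates one randomly chosen component, and the durations are independent with a common bounded density and finite mean. The limiting rate is given explicitly by the spectral radii of the Hadamard powers of $B$. For bounded durations, whenever this limit exceeds the rate suggested by averaging, we also find the leading correction, a positive constant times $(\log k)^{-2}$. In that case, and also when the durations have no exponential moment, a finite number of processors is optimal. The same formulas hold for independent time lags of order $k$, and they yield a necessary and sufficient condition for comparing two laws in the limit. Without a density the comparison fails: shortening independent lags by an arbitrarily small fraction can slow the convergence by an arbitrarily large factor.

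## 1. INTRODUCTION

In [9], which continues their work with Vemmer [10], Elsner and Neumann considered the asynchronized iteration

$$x^{(i)}=(I-E_{j_i})x^{(i-1)}+E_{j_i}\bigl(Bx^{(i-r_i)}+c\bigr),\qquad i=1,2,\dots,\tag{1.1}$$

where $B\ge0$ and $\beta:=\rho(B)<1$. It describes a host node which overwrites part $j_i$ of its approximation by a result computed from the approximation of $r_i$ steps earlier. With $e^{(i)}$ denoting the error, the rate of convergence is

$$\mathscr R(\{j_i\},\{r_i\})=\sup_{x^{(0)}}\ \limsup_{i\to\infty}\|e^{(i)}\|^{1/i}.$$

They asked when $s_i\le r_i$ implies

$$\mathscr R(\{j_i\},\{s_i\})\le\mathscr R(\{j_i\},\{r_i\}).\tag{1.2}$$

For bounded lags and regulated $\{j_i\}$ they proved (1.2) if, for instance, $s_{i+1}\le s_i+1$, that is, if no task overtakes another. They also gave a periodic counterexample to the unrestricted statement. The question arose from the effect of the number of processors, since $k$ processors with equal task durations produce the constant lag $k$.

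When the durations fluctuate, overtaking is the rule. In this paper we find the rate in that situation for large $k$, and we use it to answer both questions, the one about lags and the one about processors.

Throughout, $B$ is an irreducible $m\times m$ matrix with at least two positive entries in some row, and $E_j$ is the projection on the $j$th coordinate. A *schedule* assigns to each $i\in\mathbb Z$ a completion time $t_i$, a component $j_i$, and a duration $\tau_i>0$, where $\cdots<t_0\le0<t_1<\cdots$. The error $e(t)$ is right continuous, equals $e^{(0)}$ for $t<t_1$, and changes only through the updates

$$e_{j_i}(t_i)=\bigl(Be(t_i-\tau_i)\bigr)_{j_i},\qquad i\ge1.\tag{1.3}$$

This is (1.1) with a clock attached. Let $\tau$ be a positive random variable with finite mean and a bounded density $p$. We consider two models.

*Model I ($k$ processors).* The completion times of the processors form $k$ independent stationary renewal processes whose spacings have the law of $\tau$. A processor reads the current approximation as soon as it has delivered a result, so $\tau_i$ is the time since its previous completion. The $j_i$ are independent of the times and of each other, with a fixed law which charges every component.

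*Model II (independent lags).* Here $t_i=i/k$, the sequence $\{j_i\}$ is a fixed periodic sequence containing every component, and the $\tau_i$ are independent copies of $\tau$. Thus $r_i=\lceil k\tau_i\rceil$.

The initial error $e^{(0)}=\mathbf 1=(1,\dots,1)^t$ dominates every other up to a constant. For this initial error we define the *rate per unit time*

$$\lambda_k=-\limsup_{t\to\infty}t^{-1}\log\|e(t)\|_\infty .$$

Almost surely, $\mathscr R=\exp(-\lambda_k\mathbb E\tau/k)$ in Model I and $\mathscr R=\exp(-\lambda_k/k)$ in Model II.

Let $B^{(\gamma)}$ be obtained by raising the positive entries of $B$ to the power $\gamma$, and put

$$\kappa(\gamma)=\rho(B^{(\gamma)}),\qquad M(s)=\mathbb Ee^{s\tau},\qquad \Psi(\gamma,\lambda)=\log\kappa(\gamma)+\log M(\gamma\lambda).$$

Averaging (1.3) suggests the rate $\lambda_{\rm av}=\sup\{\lambda:\beta M(\lambda)\le1\}$. Our first main result (Theorem 1) is that in both models

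$$\lim_{k\to\infty}\lambda_k=\lambda_*:=\sup\{\lambda\ge0:\ \kappa(\gamma)M(\gamma\lambda)\le1\ \text{for some }0<\gamma\le1\}.\tag{1.4}$$

Call $(B,\tau)$ *frozen* if $\Psi=\Psi_\gamma=0$ at $(\gamma_*,\lambda_*)$ for some $0<\gamma_*<1$, with $M$ finite near $\gamma_*\lambda_*$. For bounded $\tau$ this is equivalent to $\lambda_*>\lambda_{\rm av}$, because $\Psi$ is strictly convex in $\gamma$. In the frozen case we prove (Theorem 2) that

$$\lambda_k=\lambda_*+\frac{\pi^2\gamma_*^2\,\Psi_{\gamma\gamma}(\gamma_*,\lambda_*)}{2\,\Psi_\lambda(\gamma_*,\lambda_*)}\cdot\frac{1+o(1)}{(\log k)^2}.\tag{1.5}$$

The correction is positive. Thus *too many processors slow down the convergence in real time*, which is a stronger effect than the slowdown per update found in [9, 10]. If $\tau$ has no exponential moment, then (1.4) even gives $\lambda_k\to0$. Theorem 3 gives the exact decay for stretched exponential densities.

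As an example, let $\tau$ be exponential with mean 1, and let every row of $B$ have two positive entries, both equal to $\beta/2$. Then $\lambda_{\rm av}=1-\beta$. Let $x=1.678\ldots$ solve $e^x=2(1+x)$. The pair is frozen for $\beta<1/(1+x)$, and then

$$\lambda_k=\frac{\log(2/\beta)}{1+x}\left(1+\frac{\pi^2x+o(1)}{2(\log k)^2}\right).$$

Earlier work on random asynchronous iterations, such as [1, 4, 15, 16], estimates moments of the error. The closest to our question is that of Wu, Liu, Magnússon, and Johansson [16]. They bound the mean square error for independent lags and show that their bound is monotone under stochastic ordering of the lags. We know of no earlier determination of the almost sure rate in these models.

The form of our answers comes from statistical physics. The expression (1.4) corresponds to the free energy of a directed polymer on a tree, due to Derrida and Spohn [8]. Cook and Derrida [6] used that free energy to predict Lyapunov exponents of large sparse random matrices. Corrections of order $(\log k)^{-2}$ were predicted by Brunet and Derrida [3]. They were proved for branching random walks with selection by Bérard and Gouéré [2], and for the noisy KPP equation by Mueller, Mytnik, and Quastel [14]. See [5] for an exactly solvable polymer model. These results do not cover (1.3), in which contributions that meet are added and then share all further durations. We borrow the fractional moment method [11], sine test functions [12], the usual subsolutions of the KPP equation, and a union bound in the spirit of [2]. The device which handles the meetings is Lemma 4.

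In Section 2 we prove the results just described. In Section 3 we return to (1.2). For independent lags of order $k$ coming from bounded laws with bounded densities, it holds for all large $k$, with no condition on overtaking. If the longer lags come from a law with atoms, it can fail by any factor. We stress that $B$ is fixed as $k\to\infty$, that single components are updated, and that the host accepts every result.

## 2. MAIN RESULTS

A positive diagonal similarity changes neither $\kappa$ nor the rates, so we assume that $B\mathbf 1=\beta\mathbf 1$. Then $0<e(t)\le\mathbf 1$. The function $\kappa$ is strictly decreasing, and $\log\kappa$ is convex [13]. Since $\kappa(0)>1>\kappa(1)$, there is a unique $\gamma_0\in(0,1)$ with $\kappa(\gamma_0)=1$. Let $h(\gamma)$ be a positive Perron vector of $B^{(\gamma)}$, and let $b_0$ be the least positive entry of $B$. Sums over $b$ involving $B_{ab}$ extend over those $b$ with $B_{ab}>0$.

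For $0<T\le\infty$ put $M_T(s)=\mathbb E[e^{s\tau};\tau\le T]$, and define $\Psi_T$ with $M_T$ in place of $M$. We write

$$L=\log k,\qquad\delta=L^2/k.$$

The letters $c,C$ denote positive constants independent of $k$, and $k$ is taken large in all estimates. A *gap* is a pair consisting of a component and an interval $(q\delta/2,(q+1)\delta/2]$, $q\in\mathbb Z$, in which that component is not updated. The first lemma collects what the two models have in common.

**LEMMA 1.**

(i) *$\lambda_k$ is almost surely constant.*

(ii) *Fix $t$ and list the updates with $t_i\le t$ in order of decreasing time. The duration of each has the law of $\tau$. It is independent of the time and component of that update, together with the times, components, and durations of those listed before it.*

(iii) *For $t\ge1$, the expected number of updates in an interval of length $t$ is at most $Ckt$, and the expected number of gaps in $(0,t]$ is at most $te^{-cL^2}$.*

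*Proof.* Let $d$ be the period of $\{j_i\}$ in Model II, and let $d=1$ in Model I. The time shift by any positive multiple of $d$ preserves the law of the schedule and is ergodic. In Model II it is a Bernoulli shift. In Model I we use that a stationary renewal process with nonlattice spacings and independent marks is mixing [7, Chapter 12], and that products of mixing systems are mixing.

Let $e^s$ be the solution which equals $\mathbf 1$ up to time $s>0$ and obeys (1.3) afterwards. Then $\epsilon e^s\le e\le e^s$ for some random $\epsilon>0$. So $\lambda_k$ is shift invariant, and (i) follows.

Statement (ii) is clear in Model II. In Model I, read backwards from $t$, the processors are independent delayed renewal processes. They can be generated by drawing a fresh spacing whenever the next point of their union is reached, which gives (ii).

The first part of (iii) is clear, and Model II has no gaps for large $k$. In Model I a given processor completes a task in a given interval of length $\delta/2$ with probability

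$$\frac1{\mathbb E\tau}\int_0^{\delta/2}\mathbb P(\tau>u)\,du\ge c\delta.$$

Hence a given pair is a gap with probability at most $(1-c\delta)^k\le e^{-cL^2}$. ∎

We begin with lower bounds for $\lambda_k$. A *path* from the update $i_0$ is specified by components $a_0=j_{i_0},a_1,\dots,a_N$ with $B_{a_qa_{q+1}}>0$. It visits the updates $i_0,\dots,i_N$, where $i_{q+1}$ is the last update of $a_{q+1}$ at or before time $t_{i_q}-\tau_{i_q}$. In the backward list each $i_q$ is recognized before its duration is drawn. Thus, by Lemma 1(ii), *the durations along any one path are independent copies of $\tau$*, also conditionally on the time and component of $i_0$.

For $\lambda\ge0$ put

$$S_N=\sum_{q<N}\bigl[\log B_{a_qa_{q+1}}+\lambda(\tau_{i_q}+\delta)\bigr].$$

For $i\ge1$ let $Z_i$ be the sum of $e^{S_N}$ over the paths from $i$ with $t_{i_{N-1}}>0\ge t_{i_N}$. By (1.3), $e_{j_i}(t_i)$ is the sum of $\prod_qB_{a_qa_{q+1}}$ over the same paths. If there is no gap in $(0,t_i]$, then each of them satisfies $t_i\le\sum_{q<N}(\tau_{i_q}+\delta)$, and so

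$$e_{j_i}(t_i)\le e^{-\lambda t_i}Z_i.\tag{2.1}$$

Let $n$ be the least multiple of $d$ exceeding $e^{\sqrt L}$. Then $n=k^{o(1)}$, while $n$ exceeds every fixed power of $L$.

**LEMMA 2.** *Suppose that $\mathbb E\exp(\tau^\alpha)<\infty$ for some $\alpha>0$. Let $\lambda=\lambda(k)\ge0$ be bounded. If, with probability $1-O(k^{-c})$, every update in $(0,n]$ has $Z_i\le k^C$, then $\lambda_k\ge\lambda-O(n^{-1/2})$.*

*Proof.* Let $X\le1$ be the supremum of $\|e(s)\|_\infty$ over $s=n$ and over the reading times $s=t_i-\tau_i\le n$ of the updates with $t_i>n$. The future after time $n$ depends on the past only through these vectors. Let $X_q$ denote $X$ for the schedule shifted by $qn$. By induction, the corresponding supremum for $e$ at time $qn$ is at most $X_0\cdots X_{q-1}$, and this product bounds $\|e(t)\|_\infty$ for $t\ge qn$. The ergodic theorem gives $\lambda_k\ge-n^{-1}\mathbb E\log X$.

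The expected number of updates with $t_i>n$ and $t_i-\tau_i<n-\sqrt n$ is at most

$$Ck\sum_{q\ge0}\mathbb P(\tau>\sqrt n+q)=O(1/k).$$

So, with probability $1-O(k^{-c})$, there is no such update, there is no gap in $(0,n]$, and the bounds on the $Z_i$ hold. Every entry occurring in $X$ was then written after time $n-\sqrt n-1$, and (2.1) gives

$$\log X\le CL-\lambda(n-\sqrt n-1).$$

On the remaining event we use $\log X\le0$. ∎

**LEMMA 3.** *Suppose that $\mathbb E\exp(\tau^\alpha)<\infty$ for some $\alpha>0$, and fix $0<\gamma\le1$. Let $T\le\infty$ and a bounded $\lambda\ge0$ depend on $k$ in such a way that*

$$\mathbb P(\tau>T)\le k^{-1-c},\qquad\kappa(\gamma)M_T(\gamma\lambda)\le1-c.$$

*Then $\lambda_k\ge\lambda-O(n^{-1/2})$.*

*Proof.* With probability $1-O(k^{-c/2})$ no update in $(0,n]$ has duration above $T$. Then $Z_i\le U_i$, where $U_i$ is the sum of $e^{S_N}$ over all paths from $i$ with $\tau_{i_q}\le T$ for $q<N$. As $u\mapsto u^\gamma$ is subadditive,

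$$\mathbb E[U_i^\gamma\mid t_i,j_i]\le C\sum_{N\ge0}\bigl(\kappa(\gamma)M_T(\gamma\lambda)e^{\gamma\lambda\delta}\bigr)^N\le C.$$

Here, and in the proof of Theorem 2, an update is identified by its place in the backward list from time $n$. By Markov's inequality and Lemma 1(iii), the probability that some update in $(0,n]$ has $U_i>k^{3/\gamma}$ is $O(n/k^2)$. Now apply Lemma 2. ∎

For the opposite bounds we must follow many paths at once, although they meet and are not independent.

**LEMMA 4.** *Let $\lambda\ge0$, $T<\infty$, $0<\eta\le1$, and $K,D\ge1$ depend on $k$, with*

$$\lambda T=O(L),\qquad KD\eta^{-2}\le k^{1-c}.$$

*Let $\phi_1,\dots,\phi_m:[0,\infty)\to[0,K]$ be nondecreasing, with $\phi_a(w)=\phi_a(1)w$ on $[0,1]$ and $\phi_a(1)\ge1$. Put*

$$G_a(w,u)=p(u)\sum_b\phi_b(wB_{ab}e^{\lambda u}),\qquad\Phi_a(w)=\int_0^TG_a(w,u)\,du.$$

*Suppose that, for all $a$, $w>0$, and $0\le u\le T$,*

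$$\Phi_a(w)\ge(1+\eta)\phi_a(w),\qquad G_a(w,u)\le D\,\Phi_a(w).\tag{2.2}$$

*Then $\lambda_k\le\lambda+1/k$ for large $k$.*

*Proof.* Fix $t\ge1$. We run through the updates in $(0,t]$ backwards and maintain a collection of *packets*, each having a type, a date, and a weight. Initially there is one packet of each type $a$, with date $t$ and weight 1. The update $i$, with $a=j_i$, removes all packets of type $a$ whose date is at least $t_i$. If their total weight is $x>0$, it creates for each $b$ with $B_{ab}>0$ a packet of type $b$, date $t_i-\tau_i$, and weight $xB_{ab}$.

By (1.3), the sum of $\text{weight}\times e_{\text{type}}(\text{date})$ over the packets never changes. At the end all these entries of $e$ equal 1. Hence the total weight $W$ has the final value $\|e(t)\|_1$. Each step multiplies $W$ by a factor between $\beta$ and 1.

To estimate $W$ we give each packet two further numbers, a *size* and a *credit*. Let $Y$ be the total credit, and put

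$$\bar Y=\frac{\eta}{8D\delta},\qquad\theta=\frac{\eta}{6mK}.$$

By assumption $\theta\bar Y\ge k^{c}$ for some $c>0$. A *reset* makes the size and the credit of every packet equal to its weight divided by $W$, so that $Y=1$. We start with a reset.

Call the update $i$ *late* if $t_i+\delta<t$ and $j_i$ is not updated in $(t_i,t_i+\delta]$. There are at most as many late updates as gaps in $(0,t]$. After a late update we reset.

Suppose that $i$ is not late and removes packets of type $a$ with total size $w$ and total credit $A$. Let $\ell_b$ be the total credit of the remaining packets of type $b$ whose dates are within $\delta$ of $t_i-\tau_i$. The new packet of type $b$ receives the size $w_b=wB_{ab}e^{\lambda\min(\tau_i,T)}$ and the credit

$$\frac{(1+\eta)A}{\Phi_a(w)}\ \phi_b(w_b)\,(1-\ell_b)_+\,1_{\{\tau_i\le T\}}.\tag{2.3}$$

If now $Y>\bar Y$, we scale all credits down so that $Y=\bar Y$. If $Y<\frac12$, we reset.

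We claim that at every stage:

(∗) *Any set of packets of one type $b$, with dates within $\delta$ of one another, has total credit at most $\phi_b(\text{total size})$.*

This holds after a reset, and it survives removals and the scaling of credits. The packets removed by an update which is not late have dates in $[t_i,t_i+\delta]$. Therefore $A\le\phi_a(w)\le K$, and (2.3) is at most $\phi_b(w_b)(1-\ell_b)_+$. Consider a set as in (∗) consisting of the new packet and of old packets with total credit $A'$ and total size $w'$. Since $A'\le\ell_b$, its credit is at most

$$A'+\phi_b(w_b)(1-A')_+.$$

If $A'\ge1$ or $\phi_b(w_b)\ge1$, this is at most $\max\{A',\phi_b(w_b)\}\le\phi_b(w'+w_b)$. Otherwise it is at most $\min\{1,\phi_b(w')+\phi_b(w_b)\}$. This too is at most $\phi_b(w'+w_b)$, because $\phi_b$ is linear on $[0,1]$ and at least 1 beyond. Thus (∗) holds.

Next we count the resets. Consider an update which is not late, and let $\xi$ be the sum over $b$ of the credits (2.3). Take expectations over $\tau_i$ alone, as Lemma 1(ii) allows. We have $0\le\xi\le mK$ and $\mathbb E\xi\le2A$. As functions of the duration $u$, the $\ell_b$ satisfy $\int\sum_b\ell_b\,du\le2\delta\bar Y$. So (2.2) gives

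$$\mathbb E\xi\ge(1+\eta)A(1-2D\delta\bar Y)\ge(1+\eta/2)A.$$

Also $\mathbb E(\xi-A)^2\le3mKA$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,

$$\mathbb Ee^{-\theta(\xi-A)}\le1-\tfrac12\theta\eta A+3\theta^2mKA=1.$$

Thus replacing $A$ by $\xi$ does not increase $V=e^{-\theta Y}$ in conditional expectation. Scaling down increases $V$ by at most $e^{-\theta\bar Y}$. A late update with its reset increases $V$ by at most 1. A reset caused by $Y<\frac12$ decreases $V$ by at least $e^{-\theta/2}-e^{-\theta}\ge\theta/4$. As $0\le V\le1$, Lemma 1(iii) shows that the expected number of resets of the last kind is at most

$$\frac4\theta\bigl(1+Ckte^{-\theta\bar Y}+te^{-cL^2}\bigr).$$

Hence the total number $N$ of resets satisfies $\mathbb EN\le1+4/\theta+t/k^2$.

Finally, suppose that the last reset took place at time $s_0$, with total weight $W_0$. By induction, a packet removed by a subsequently processed update $i$ has a ratio of size to weight of at most $e^{\lambda(s_0-t_i)}/W_0$. For a packet created by $i$ the ratio is at most $e^{\lambda(s_0-t_i+\min(\tau_i,T))}/W_0$. By (∗), a credit is at most $K$ times the size. So, as long as there is no new reset, at time $s$ we have

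$$\tfrac12\le Y\le Ke^{\lambda(s_0-s+T)}\,W/W_0.$$

The step which causes the next reset costs at most a further factor $\beta$. Multiplying these estimates, we obtain

$$\log\|e(t)\|_1\ge-\lambda t-N\log(2Ke^{\lambda T}/\beta).$$

The last logarithm is $O(L)$. Fatou's lemma, applied to $-t^{-1}\log\|e(t)\|_\infty\ge0$, and Lemma 1(i) now give $\lambda_k\le\lambda+O(L/k^2)$. ∎

Call $(\gamma,\bar\lambda)$ a *critical point* of $\Psi_{T_0}$, where $T_0\le\infty$, if $0<\gamma\le1$, $\bar\lambda>0$, $M_{T_0}$ is finite near $\gamma\bar\lambda$, and $\Psi_{T_0}=\partial_\gamma\Psi_{T_0}=0$ at $(\gamma,\bar\lambda)$. At such a point put

$$P=\partial_\lambda\Psi_{T_0},\qquad\sigma_0=\frac{\partial_\gamma^2\Psi_{T_0}}{2P}.$$

Both are positive, since $\tau$ has a density and $\log\kappa$ is convex.

**LEMMA 5.** *Let $(\gamma,\bar\lambda)$ be a critical point of $\Psi_{T_0}$. Fix $\sigma$, let $\omega=\omega(k)\downarrow0$, and put $\lambda=\bar\lambda+\sigma\omega^2$. Let a random variable $X$ and an event $\Omega$, depending on $k$, satisfy*

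$$\mathbb E[e^{zX};\Omega]=M_{T_0}(z\lambda)+O(\omega^3)$$

*uniformly for $z$ in a complex neighborhood of $\gamma$. Then there are functions*

$$g_a(y)=A_ae^{\gamma'y}\sin\bigl(\omega(y+v_a)\bigr),$$

*with $c\le A_a\le C$, $|v_a|\le C$, and $\gamma'=\gamma+O(\omega^2)$, such that for all $a$ and $y$*

$$\sum_b\mathbb E[g_b(y+\log B_{ab}+X);\Omega]=\mu\,g_a(y),\qquad\mu=1+P(\sigma-\sigma_0)\omega^2+O(\omega^3).\tag{2.4}$$

*Proof.* The Perron root is simple. So $\kappa(z)$ and $h(z)$, normalized by $h_1=1$, extend analytically to a neighborhood of $\gamma$. For $z=\gamma+u+\mathrm i\omega$ with $u$ real and $|u|\le\omega$, Taylor's formula gives

$$\kappa(z)\,\mathbb E[e^{zX};\Omega]=1+P\sigma\omega^2+P\sigma_0(u+\mathrm i\omega)^2+O(\omega^3).$$

The imaginary part is $2P\sigma_0u\omega+O(\omega^3)$, so it vanishes for some $u=O(\omega^2)$. Let $\mu$ be the resulting real value, and take $g_a(y)=\operatorname{Im}(h_a(z)e^{zy})$. This has the stated form because $\arg h_a(z)=O(\omega)$. Equation (2.4) follows from $B^{(z)}h(z)=\kappa(z)h(z)$. ∎

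For any constant $y_0\ge\max_a|v_a|+1$, these functions satisfy

$$g_a(y)\ge c\,\omega e^{\gamma y}\quad(y_0\le y\le\pi/\omega-y_0),\qquad|g_a(y)|\le Ce^{\gamma y}\quad(|y|\le2\pi/\omega).\tag{2.5}$$

**LEMMA 6.** *If $(\gamma,\bar\lambda)$ is a critical point of $\Psi_{T_0}$, then*

$$\lambda_k\le\bar\lambda+(1+o(1))\,\sigma_0\pi^2\gamma^2/L^2 .$$

*Proof.* Fix a small $\epsilon>0$. Apply Lemma 5 with

$$\omega=\frac{\pi\gamma}{(1-\epsilon)L},\qquad\sigma=(1+\epsilon)\sigma_0,\qquad X=\lambda\tau,\qquad\Omega=\{\tau\le T\},$$

where $T=\min(T_0,\sqrt L)$. This is permitted because the truncation error is $O(e^{-c\sqrt L})$. We obtain $\eta:=\mu-1\ge c\omega^2$.

Let $f_a$ equal $g_a$ on $(-v_a,\pi/\omega-v_a)$ and vanish elsewhere. On the two adjacent intervals of length $\pi/\omega$ we have $g_a\le0=f_a$. On $\Omega$ the increments $\log B_{ab}+X$ are $O(\sqrt L)$. Hence (2.4) implies

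$$\sum_b\mathbb E[f_b(y+\log B_{ab}+X);\Omega]\ge\mu f_a(y)\qquad\text{for all }y.\tag{2.6}$$

Define

$$\phi_a(w)=\frac{C_1}{\omega}\int f_a(y)\min\{we^{-y-y_0},1\}\,dy.$$

These functions are nondecreasing and linear on $[0,1]$. By (2.5), $\phi_a(1)\ge1$ for a suitable constant $C_1$. A translation of the variable of integration and (2.6) give $\Phi_a\ge\mu\phi_a$.

Put $\chi(w)=\min\{w,w^\gamma,k^{1-\epsilon}\}$, and note that $e^{\gamma\pi/\omega}=k^{1-\epsilon}$. Then

$$c\,\chi(w)\le\phi_a(w)\le C\omega^{-2}\chi(w).$$

For the upper bound, the integrand is at most $C\chi(w)$ by (2.5). For the lower bound, integrate over a unit subinterval of $[y_0,\pi/\omega-y_0]$ nearest to $\log w$.

Since $p$ is bounded, the hypotheses of Lemma 4 hold with $K=O(L^2k^{1-\epsilon})$ and $D=O(L^2e^{\lambda T})=k^{o(1)}$. Thus $\lambda_k\le\bar\lambda+\sigma\omega^2+1/k$, and $\epsilon$ is arbitrary. ∎

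We can now prove the main results. All three theorems hold in both models.

**THEOREM 1.** *If $\tau$ has finite mean and a bounded density, then $\lambda_k\to\lambda_*$, where $\lambda_*$ is given by (1.4).*

*Proof.* If $0<\lambda<\lambda_*$, then $\kappa(\gamma)M(\gamma\lambda)<1$ for some $\gamma\in(0,1]$. In particular $\tau$ has an exponential moment. Lemma 3 with $T=\infty$ gives $\liminf\lambda_k\ge\lambda$. As $\lambda_k\ge0$, we have $\liminf\lambda_k\ge\lambda_*$ in all cases.

Now let $\lambda'>\lambda_*$. Then $\Psi(\gamma,\lambda')>0$ for all $\gamma\in[0,1]$. By monotone convergence and compactness, the same is true of $\Psi_T$ for some finite $T$. Since $\Psi_T(1,0)<0$, there is $\bar\lambda\in(0,\lambda')$ with

$$\min_{0\le\gamma\le1}\Psi_T(\gamma,\bar\lambda)=0.$$

The minimum is not attained at $\gamma=0$, where $\Psi_T$ is positive and independent of $\lambda$. If the derivative in $\gamma$ vanishes at the minimizer, Lemma 6 gives $\limsup\lambda_k\le\bar\lambda<\lambda'$.

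Otherwise the minimizer is $\gamma=1$ and the derivative there is negative. We can then choose $\lambda\in(\bar\lambda,\lambda')$ and $q>1$ with $\Psi_T(q,\lambda)<0<\Psi_T(1,\lambda)$. Put

$$\mu=e^{\Psi_T(1,\lambda)},\qquad f_a(w)=\bigl(h_a(1)w-h_a(q)w^q\bigr)_+.$$

The two eigenvalue equations give

$$\sum_b\mathbb E[f_b(wB_{ab}e^{\lambda\tau});\tau\le T]\ge\mu f_a(w).$$

The nondecreasing functions $\bar f_a(w)=\max_{w'\le w}f_a(w')$ inherit this inequality. Choose $\vartheta\in(1/\mu,1)$ and put

$$\phi_a(w)=\min\{\vartheta h_a(1)w,\ \bar f_a(w)\}.$$

Then $\vartheta\bar f_a\le\phi_a\le\bar f_a$, so $\Phi_a\ge\vartheta\mu\,\phi_a$. Each $\phi_a$ is linear near 0 and comparable with $\min\{w,1\}$. After a common rescaling of the argument and of the values, Lemma 4 applies with $K,D,\eta$ independent of $k$. Again $\limsup\lambda_k<\lambda'$. ∎

**THEOREM 2.** *If, in addition, $(B,\tau)$ is frozen, then (1.5) holds.*

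*Proof.* Write $\gamma=\gamma_*<1$. The point $(\gamma,\lambda_*)$ is critical for $\Psi$, so the upper bound is Lemma 6. For the lower bound fix a small $\epsilon>0$, put $H=(1+\epsilon)L/\gamma$, and apply Lemma 5 with

$$\omega=\frac{\pi\gamma}{(1+2\epsilon)L},\qquad\sigma=(1-\epsilon)\sigma_0,\qquad X=\lambda(\tau+\delta),$$

and with $\Omega$ the sure event. Then $\mu\le1-c\omega^2$.

The logarithmic derivative of $e^{-y}g_a(y)$ on $[y_0,H]$ is at most $\gamma'-1+1/(y+v_a)$. Since $\gamma<1$, we may take the constant $y_0$ so large that $e^{-y}g_a(y)$ is decreasing there. Put $y_1=y_0-\log b_0$.

Let $y_1\le y\le H$ and $y'_b=y+\log B_{ab}+X$. Then $y'_b\ge y_0$. Moreover, $g_b(y_b')$ can be negative only if $y'_b>\pi/\omega-y_0$, which requires $\tau>cL$. As $M$ is finite near $\gamma\lambda_*$, this event contributes $O(k^{-c}e^{\gamma y})$ to the left side of (2.4). By (2.5), therefore,

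$$\sum_b\mathbb E[g_b(y'_b);\,y'_b\le H]\le(1-c\omega^2)\,g_a(y).\tag{2.7}$$

Along a path define the *heights*

$$Y_0=y_1,\qquad Y_{q+1}=\max\{Y_q+S_{q+1}-S_q,\ y_1\}.$$

Call the path *low* if all its heights are at most $H$, and *free* if $Y_q=y_1+S_q$ throughout. Raising a height to $y_1$ can only decrease $e^{-y}g_b(y)$. So by (2.7) and induction, the sum of $e^{S_N-Y_N}g_{a_N}(Y_N)$ over the low paths of length $N$ from a given update has expectation at most $C(1-c\omega^2)^N$. Summing over $N$ and using (2.5), we get

$$\mathbb E\sum_{\text{low paths}}e^{S_N-(1-\gamma)Y_N}\le C\omega^{-3}.\tag{2.8}$$

We use (2.8) twice. First, it bounds the expected sum of $e^{\gamma Y_N}$ over the low free paths by $C\omega^{-3}$. By Markov's inequality, such a path has on average at most $Ce^{\gamma(Y_N-H)}$ extensions by one step whose height exceeds $H$. Hence the probability that some update in $(0,n]$ starts a free path which is not low is at most

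$$Ckn\,\omega^{-3}e^{-\gamma H}=O(k^{-\epsilon/2}).$$

Outside this event, every path occurring in any $Z_i$ with $0<t_i\le n$ is low. Indeed, if such a path exceeded $H$, then its portion from the last preceding visit to $y_1$ up to the first height above $H$ would be a free path from an update in $(0,n]$.

Second, (2.8) bounds the expected sum of $e^{S_N}$ over the low paths from a given update by $C\omega^{-3}e^H\le k^C$. Markov's inequality and Lemma 1(iii) now show that the hypothesis of Lemma 2 holds. Therefore

$$\lambda_k\ge\lambda_*+\frac{(1-\epsilon)\sigma_0\pi^2\gamma^2}{(1+2\epsilon)^2L^2}-O(n^{-1/2}),$$

and $\epsilon$ is arbitrary. ∎

REMARK. The frozen case occurs for every $B$. Let $\tau$ be uniform on $(Q-1,Q)$ with probability $e^{-\sqrt Q}$, and uniform on $(0,1)$ otherwise. As $Q\to\infty$, $M(x/\sqrt Q)$ tends to 1 for $0<x<1$ and to $\infty$ for $x>1$. Hence $\lambda_{\rm av}\sim1/\sqrt Q$, whereas $\lambda_*\sim1/(\gamma_0\sqrt Q)$.

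For stretched exponential densities the leading term depends on $B$ only through $\gamma_0$.

**THEOREM 3.** *Suppose that $\log p$ is Lipschitz on $[0,\infty)$ and that $\log p(u)\sim-u^\alpha$ as $u\to\infty$, where $0<\alpha<1$. Then*

$$\lambda_k\sim\gamma_0^{-1}(\log k)^{1-1/\alpha},\qquad\text{where }\rho(B^{(\gamma_0)})=1.$$

*Proof.* Fix a small $\epsilon>0$. For the lower bound take $\gamma\in(\gamma_0,1)$ and

$$T^\alpha=(1+\epsilon)L,\qquad\lambda=(1-\epsilon)T^{\alpha-1}/\gamma.$$

Then $\mathbb P(\tau>T)=k^{-1-\epsilon+o(1)}$. For $u\le T$ we have $\gamma\lambda u\le(1-\epsilon)u^\alpha$, so $M_T(\gamma\lambda)\to1$ by dominated convergence. Since $\kappa(\gamma)<1$ and $\mathbb E\exp(\tau^{\alpha/2})<\infty$, Lemma 3 gives $\lambda_k\ge(1-o(1))\lambda$.

For the upper bound take $\gamma\in(0,\gamma_0)$ and

$$T^\alpha=(1-3\epsilon)L,\qquad\lambda=(1+\epsilon)T^{\alpha-1}/\gamma,\qquad K'=e^{\gamma\lambda T}\le k^{1-2\epsilon}.$$

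Normalize $h(\gamma)\ge\mathbf 1$, and put $\phi_a(w)=h_a(\gamma)\min\{w,w^\gamma,K'\}$. For $w\ge1/b_0$ we have

$$\Phi_a(w)\ge\kappa(\gamma)\,\mathbb P(\tau\le T)\,\phi_a(w),$$

and $\kappa(\gamma)>1$. For $w\le1/b_0$ the durations in $[T-1,T]$ alone give

$$\Phi_a(w)\ge cwK'\,\mathbb P(T-1\le\tau\le T)=w\,e^{(\epsilon+o(1))T^\alpha}\ge2\phi_a(w).$$

So the first inequality of (2.2) holds with a constant $\eta$. The second holds with a constant $D$, because $\log G_a(w,u)$ is Lipschitz in $u$, uniformly in $w$ and $k$. Lemma 4 gives $\lambda_k\le\lambda+1/k$. Let $\epsilon\to0$ and $\gamma\to\gamma_0$ in both bounds. ∎

**COROLLARY 1.** *In Model I suppose that $(B,\tau)$ is frozen, or that $\tau$ has no exponential moment. Then $\lambda_k$ attains its maximum at a finite $k$, and every sufficiently large number of processors is strictly slower per unit time. In the second case every sufficiently large number of processors is slower than a single one.*

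*Proof.* By Theorem 1 it suffices to find one $k$ with $\lambda_k>\lambda_*$. In the frozen case Theorem 2 supplies it. In the second case $\lambda_*=0$. For $k=1$ all lags equal 1, and the steps of (1.1) multiply the error by independent nonnegative matrices whose common mean has all row sums below 1. So $\mathbb Ee^{(i)}$ decays geometrically, and $\lambda_1>0$ by the Borel–Cantelli lemma. ∎

## 3. A COMPARISON OF TWO RANDOM PROCESSES

In this section we return to the inequality (1.2). We indicate the law of the durations by writing $\lambda_k(\tau)$, $\lambda_*(\tau)$, and $M^\tau$.

**THEOREM 4.** *Let $\tau'$ and $\tau$ have finite means and bounded densities. In either model the following are equivalent:*

(i) *$\lim_k\lambda_k(\tau')\ge\lim_k\lambda_k(\tau)$ for every $m$ and every $B$ as in Section 1.*

(ii) *$\mathbb Ee^{s\tau'}\le\mathbb Ee^{s\tau}$ for all $s>0$.*

*If $\tau$ is bounded, $\tau'\le\tau$, and the two laws differ, then for each such $B$ we have $\lambda_k(\tau')>\lambda_k(\tau)$ for all large $k$. In Model II this means that (1.2) holds almost surely, with strict inequality.*

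*Proof.* That (ii) implies (i) follows from (1.4). Suppose that (ii) fails at $s$. By monotone convergence there is $s'<s$ with

$$M^{\tau'}(s')>M^\tau(s)=:1/\beta.$$

Let all entries of $B$ equal $\beta/m$. Taking $\gamma=1$ in (1.4) gives $\lambda_*(\tau)\ge s$. On the other hand, $\kappa(\gamma)M^{\tau'}(\gamma\lambda)\le1$ with $\gamma\le1$ forces $\gamma\ge\gamma_0$ and $\gamma\lambda<s'$. Here $\gamma_0=\log m/\log(m/\beta)$, which tends to 1 as $m\to\infty$. So $\lambda_*(\tau')\le s'/\gamma_0<s$ for large $m$, and (i) fails.

For bounded $\tau$ the supremum in (1.4) is positive and is attained for some $\gamma$. At that point $M^{\tau'}<M^\tau$, so $\lambda_*(\tau')>\lambda_*(\tau)$ by continuity. Now apply Theorem 1. ∎

The counterexample in [9] uses carefully arranged periodic lags, and one might expect independence alone to restore (1.2). Our last result shows that it does not.

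**THEOREM 5.** *Let $B$ be the $2\times2$ matrix with all entries $\frac14$, and let $\{j_i\}$ alternate. For every $0<\zeta\le\frac12$ and every $F>0$ there are independent, identically distributed, bounded pairs of lags $(s_i,r_i)$ with*

$$(1-\zeta)r_i\le s_i\le r_i$$

*such that, almost surely, $\mathscr R(\{j_i\},\{s_i\})^F>\mathscr R(\{j_i\},\{r_i\})$.*

*Proof.* For an integer $Q\ge2$ put $\epsilon=1/(128Q^2)$. Let $\tau=Q$ with probability $\epsilon$, and $\tau=1$ otherwise. Let $\tau'=(1-\zeta U)\tau$, where $U$ is independent of $\tau$ and uniform on $(0,1)$. For independent copies of this pair put $r_i=k\tau_i$ and $s_i=\lceil k\tau_i'\rceil$.

The variable $\tau'$ has a bounded density, so Theorem 1 applies to it. Here $\kappa(\gamma)=2\cdot4^{-\gamma}$. The inequality in (1.4) therefore forces $\gamma\ge\frac12$ and $\epsilon e^{\gamma\lambda Q/2}\le2$. Hence

$$\lim_{k\to\infty}\lambda_k(\tau')\le\frac{4\log(256Q^2)}{Q}.\tag{3.1}$$

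We claim that $\lambda_k(\tau)\ge\frac16$ for all $k$ and $Q$. The error $y_i$ written at step $i$ of the process with lags $r_i$ satisfies

$$y_i=\tfrac14(y_{i-r_i}+y_{i-r_i-1}),\qquad y_i=1\quad(i\le0).$$

Expand $y_i$ by this recursion for as long as the index is positive and the lag equals $k$. After $N$ steps only the $N+1$ indices $l=i-Nk-q$, $0\le q\le N$, can occur, each with a total coefficient of at most $2^{-N}$. Thus

$$y_i\le\sum_{N\ge0}2^{-N}\sum_{q=0}^N\bigl(1_{\{l\le0\}}+1_{\{l\ge1,\ r_l=Qk\}}\,y_l\bigr),\qquad i-l\le2Nk.\tag{3.2}$$

Put $\gamma=1/Q$, $\nu=\gamma/(6k)$, and $C_0=32Q^2$. We prove by induction that $\mathbb Ey_i^\gamma\le C_0e^{-\nu i}$, which is clear for $i\le0$. Since $r_l$ is independent of the earlier values, the inductive hypothesis gives, for $1\le l\le i$,

$$\mathbb E[y_l^\gamma;\,r_l=Qk]\le2\epsilon C_0e^{-\nu(l-2Qk)}\le4\epsilon C_0e^{-\nu l}=e^{-\nu l}.$$

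For $l\le0$ we have $1\le e^{-\nu l}$ as well. In both cases

$$e^{-\nu l}\le e^{-\nu i}e^{\gamma N/3}\le e^{-\nu i}2^{\gamma N/2}.$$

Raising (3.2) to the power $\gamma$ and taking expectations, we obtain

$$\mathbb Ey_i^\gamma\le e^{-\nu i}\sum_{N\ge0}(N+1)2^{-\gamma N/2}\le16Q^2e^{-\nu i},$$

which completes the induction. By the Borel–Cantelli lemma, $\limsup_i i^{-1}\log y_i\le-1/(6k)$ almost surely, as claimed.

Finally, choose $Q$ so that the right side of (3.1) is less than $1/(6F)$, and then take $k$ large. ∎

The proof also shows why the comparison fails. When most lags are equal, the paths from one update stay together and rarely find a long lag. A slight random shortening separates them, and they then reach enough different updates to find one quickly.

## REFERENCES

1. B. F. Beidas and G. P. Papavassilopoulos, Convergence analysis of asynchronous linear iterations with stochastic delays, *Parallel Comput.* 19:281–302 (1993).
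2. J. Bérard and J.-B. Gouéré, Brunet–Derrida behavior of branching-selection particle systems on the line, *Comm. Math. Phys.* 298:323–342 (2010).
3. É. Brunet and B. Derrida, Shift in the velocity of a front due to a cutoff, *Phys. Rev. E* 56:2597–2604 (1997).
4. E. Carson and Y. Ma, Asynchronous Jacobi and randomized Gauss–Seidel methods in shared and distributed memory: A unified convergence-rate analysis, arXiv:2609.15605 (2026).
5. F. Comets, G. Moreno, and A. F. Ramírez, Random polymers on the complete graph, *Bernoulli* 25:683–711 (2019).
6. J. Cook and B. Derrida, Lyapunov exponents of large, sparse random matrices and the problem of directed polymers with complex random weights, *J. Statist. Phys.* 61:961–986 (1990).
7. D. J. Daley and D. Vere-Jones, *An Introduction to the Theory of Point Processes*, Vol. II, 2nd ed., Springer, New York, 2008.
8. B. Derrida and H. Spohn, Polymers on disordered trees, spin glasses, and traveling waves, *J. Statist. Phys.* 51:817–840 (1988).
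9. L. Elsner and M. Neumann, Monotonic sequences and rates of convergence of asynchronized iterative methods, *Linear Algebra Appl.* 180:17–33 (1993).
10. L. Elsner, M. Neumann, and B. Vemmer, The effect of the number of processors on the convergence of the parallel block Jacobi method, *Linear Algebra Appl.* 154–156:311–330 (1991).
11. J.-P. Kahane and J. Peyrière, Sur certaines martingales de Benoit Mandelbrot, *Adv. Math.* 22:131–145 (1976).
12. H. Kesten, Branching Brownian motion with absorption, *Stochastic Process. Appl.* 7:9–47 (1978).
13. J. F. C. Kingman, A convexity property of positive matrices, *Quart. J. Math. Oxford Ser. (2)* 12:283–284 (1961).
14. C. Mueller, L. Mytnik, and J. Quastel, Effect of noise on front propagation in reaction-diffusion equations of KPP type, *Invent. Math.* 184:405–453 (2011).
15. J. C. Strikwerda, A probabilistic analysis of asynchronous iteration, *Linear Algebra Appl.* 349:125–154 (2002).
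16. X. Wu, C. Liu, S. Magnússon, and M. Johansson, Delay-agnostic asynchronous coordinate update algorithm, in *Proceedings of the 40th International Conference on Machine Learning*, PMLR 202, 2023.
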